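\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the null controllability of three heat equations coupled by odd powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron and Guilleron proved that a cascade of three Dirichlet heat equations with two cubic couplings, on a bounded connected $C^2$ domain, can be steered to zero in any positive time from any bounded state by one bounded localized control. We give a short proof of this theorem. It applies to any two positive odd powers, as they conjectured. The ingredients are a trajectory written in closed form, the density of smooth functions in continuous functions, and the null controllability of the scalar heat equation.
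\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\geq1$, is a bounded connected open set of class $C^2$, $\omega\subset\Omega$ is a nonempty open set with characteristic function $\chi_\omega$, and $T>0$. Given two positive odd integers $p$ and $q$, consider the control system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\alpha_t-\Delta\alpha=\beta^p & \text{in }(0,T)\times\Omega,\\
\beta_t-\Delta\beta=\gamma^q & \text{in }(0,T)\times\Omega,\\
\gamma_t-\Delta\gamma=u\chi_\omega & \text{in }(0,T)\times\Omega,\\
\alpha=\beta=\gamma=0 & \text{on }(0,T)\times\partial\Omega,
\end{array}
\right.
\end{equation}
with state $y=(\alpha,\beta,\gamma)$ and control $u$. All functions, and all odd roots, are real. We write $P:=\partial_t-\Delta$ and denote by $\|\cdot\|_\infty$ the $L^\infty$ norm (for a triple, the largest of the three norms).

Solutions of the Dirichlet heat equation on a time interval $[t',t'']$ are the usual weak solutions, in $C([t',t''];L^2(\Omega))\cap L^2(t',t'';H^1_0(\Omega))$. By the maximum principle, such a solution $w$ satisfies
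\begin{equation}\label{max}
\|w(t)\|_\infty\leq\|w(t')\|_\infty+(t-t')\|Pw\|_\infty,\quad\forall t\in[t',t''].
\end{equation}
Applying \eqref{max} to $\gamma$, $\beta$, $\alpha$ in this order, and then to differences of solutions, shows that a bounded initial state and a bounded control determine a unique bounded solution of \eqref{sys}, and that
\begin{equation}\label{lip}
(y(t'),u)\mapsto y\ \text{ is Lipschitz on bounded sets for the $L^\infty$ norms.}
\end{equation}
Such a pair $(y,u)$ is called a trajectory. Our purpose is to give a short proof of the following theorem.

\begin{thm}\label{main}
Let $p$ and $q$ be positive odd integers. For every $y^0=(\alpha^0,\beta^0,\gamma^0)\in L^\infty(\Omega)^3$, one can find $u\in L^\infty((0,T)\times\Omega)$ for which the solution of \eqref{sys} with $y(0)=y^0$ satisfies $y(T)=0$. Moreover, $u$ can be chosen so that
\begin{equation}\label{cost}
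\|u\|_\infty\leq C\left(\|\alpha^0\|_\infty^{1/(pq)}+\|\beta^0\|_\infty^{1/q}+\|\gamma^0\|_\infty\right),
\end{equation}
where $C$ depends only on $\Omega$, $\omega$, $T$, $p$ and $q$.
\end{thm}

For $p=q=3$, the first assertion is the theorem of Coron and Guilleron \cite[Theorem~1]{CG}. They conjectured it for general odd exponents in \cite[Remark~4]{CG}.

Let us place this result in the literature. For linear equations:
\begin{itemize}
\item The null controllability of the heat equation in any dimension is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. It is the only controllability result that we use without proof (see Theorem~\ref{heat} in the appendix).
\item Linear cascades with one control are treated in \cite{dT,GBdT}; see also the survey \cite{survey}.
\end{itemize}
The linear theory does not apply to \eqref{sys} around $0$ when $pq>1$, because a coupling disappears upon linearization. Two approaches to such degenerate couplings have been developed.
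\begin{itemize}
\item Coron's return method \cite{Coron92} linearizes around a nonzero trajectory which starts and ends at $0$. It was applied by Coron, Guerrero and Rosier \cite{CGR} to two equations with a cubic coupling, and then in \cite{CG} to three equations.
\item Le Balc'h \cite{LB} used $L^r$ Carleman estimates and a duality argument to construct null controls of the heat equation which are odd powers of regular functions. This handles two equations with an odd coupling. Le Balc'h and Takahashi \cite{LBT} extended the method to get the local null controllability of two semilinear equations.
\end{itemize}

The proof in \cite{CG} is the only one we know for three equations with cubic couplings. It has two long parts. The first constructs a smooth trajectory $(\bar\alpha,\bar\beta,\bar\gamma)$ with compact support in $(0,T)\times\omega$. For such a trajectory, $\bar\beta^3=P\bar\alpha$ and $\bar\gamma^3=P\bar\beta$ have integral zero. They therefore change sign, and two nested cube roots have to be made smooth across their zero sets. The second part proves local controllability around this trajectory, using weighted estimates for the linearized system, an algebraic solvability and an inverse mapping theorem.

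Our observation is that the reference trajectory need not start from $0$. Once this requirement is dropped, no sign change is needed and there is an explicit formula.

\begin{prop}\label{traj}
Let $x_0\in\omega$. If $T>0$ is small enough, then \eqref{sys} has a trajectory $\bar y=(\bar\alpha,\bar\beta,\bar\gamma)$, with control $\bar u=P\bar\gamma$, such that
\begin{gather}
\label{t1}
\bar y\in C^2([0,T]\times\overline\Omega)^3\text{ has compact support in }[0,T]\times\omega,\\
\label{t2}
\bar y(T)=0,\\
\label{t3}
\bar\beta\text{ and }\bar\gamma\text{ are $C^\infty$ and nowhere zero near }(0,T)\times\{x_0\}.
\end{gather}
\end{prop}

We then have to travel from $0$ to this trajectory, and this is where sign changes occur. But it is enough to get close to it, and for that the odd roots only need to be continuous.

\begin{prop}\label{approx}
Let $T$ and $\bar y$ be as in Proposition~\ref{traj}, let $\tau\in(0,T)$ and let $\varepsilon>0$. There is $u\in L^\infty((0,\tau)\times\Omega)$ such that the solution of \eqref{sys} on $[0,\tau]$ with $y(0)=0$ satisfies $\|y(\tau)-\bar y(\tau)\|_\infty<\varepsilon$.
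\end{prop}

Sections~\ref{sec-traj} and~\ref{sec-approx} contain the proofs of these propositions. In Section~\ref{sec-main} we remove the remaining small error, one component at a time, and conclude by scaling. No linearized system, inverse mapping theorem or fixed point is involved. Appendix~\ref{app} recalls how to get smooth controls for the scalar heat equation.

\begin{rem}
Several ideas below are borrowed. Working near a trajectory along which the couplings do not degenerate is the principle of the return method, and the final scaling argument is the one of \cite{CG}. Treating the components successively, by taking an odd root of a scalar control, is the strategy of \cite{LB} for two equations. It is related to the fictitious controls of \cite{GBPG} and to the algebraic solvability of \cite{CL,CG}. The cut-off argument in the appendix goes back to Bodart, Gonz\'alez-Burgos and P\'erez-Garc\'{\i}a \cite{BGP}. Following approximate controllability by local exact controllability is a classical scheme, and truncated powers of a quadratic function are familiar parabolic barriers. The contribution of this paper is to replace the return trajectory by Propositions~\ref{traj} and~\ref{approx}.
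\end{rem}

\section{Proof of Proposition~\ref{traj} (explicit trajectory)}\label{sec-traj}

We may assume that $x_0=0$. Set
\[
n:=3q+2,\qquad m:=pn+2,\qquad \kappa:=2N+4(m-1).
\]
(In the cubic case, $n=11$ and $m=35$.) Let $T$ be so small that the closed ball with center $0$ and radius $\sqrt{\kappa T}$ lies in $\omega$. For $t<T$ and $x\in\R^N$, let
\[
\theta:=T-t,\qquad s:=\kappa\theta-|x|^2,\qquad s_+:=\max\{s,0\}.
\]
We have $Ps=2N-\kappa=-4(m-1)$ and $|\nabla s|^2=4|x|^2$. Hence, for every integer $k\geq3$, the $C^2$ function $s_+^k$ satisfies
\begin{equation}\label{Psk}
P(s_+^k)=-4k\,s_+^{k-2}\left((m-1)s+(k-1)|x|^2\right).
\end{equation}
Define
\begin{equation}\label{formula}
\bar\alpha:=-\frac{s_+^m}{4m(m-1)\kappa},\qquad
\bar\beta:=\theta^{1/p}s_+^n,\qquad
\bar\gamma:=-s_+^3\left(\theta^{1/p}R\right)^{1/q},
\end{equation}
where
\[
R:=\frac{s^2}{p\theta}+4n\left((m-1)s+(n-1)|x|^2\right).
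\]
Since $s+|x|^2=\kappa\theta$, formula \eqref{Psk} with $k=m$ and with $k=n$ gives
\[
P\bar\alpha=\theta s_+^{m-2}=\bar\beta^p,\qquad
P\bar\beta=-\theta^{1/p}s_+^{n-2}R=\bar\gamma^q.
\]

The function $R$ is smooth for $t<T$, and $R\geq4n(n-1)\kappa\theta>0$ wherever $s\geq0$. So $\bar\gamma$ is $C^2$ near each point where $s\geq0$, and it vanishes near every other point. Thus $\bar\alpha$, $\bar\beta$, $\bar\gamma$ are $C^2$ for $t<T$. On the open set $\{s>0\}$, they are $C^\infty$ and $\bar\beta>0>\bar\gamma$, which gives \eqref{t3}.

Finally, each function in \eqref{formula} has the form $\theta^dF(x/\sqrt\theta)$ with $F\in C^2_c(\R^N)$, the exponents $d$ being $m$, $n+1/p$ and $3+(1+1/p)/q$. As $d>2$, the three functions and their derivatives in $(t,x)$ of order at most two tend to $0$ uniformly when $t\to T$. Setting $\bar y(T):=0$, we obtain \eqref{t1} and \eqref{t2}. In particular $\bar u:=P\bar\gamma$ is bounded and vanishes for $x\notin\omega$, so $(\bar y,\bar u)$ is a trajectory of \eqref{sys}.
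\qed

\section{Proof of Proposition~\ref{approx} (approaching the trajectory)}\label{sec-approx}

Let $U:=(0,\tau)\times\omega$. Let $\zeta\in C^\infty([0,\tau])$ be equal to $0$ near $0$ and to $1$ near $\tau$, and put $a:=\zeta\bar\alpha$.

The function $(Pa)^{1/p}-\zeta\bar\beta$ is continuous. It vanishes for $t$ near $0$, for $t$ near $\tau$ (because $P\bar\alpha=\bar\beta^p$), and for $x$ outside a compact subset of $\omega$. It is therefore a uniform limit of elements of $C_c^\infty(U)$. Hence we can fix $\varphi\in C_c^\infty(U)$ such that
\[
b:=\zeta\bar\beta+\varphi\quad\text{satisfies}\quad \tau\|b^p-Pa\|_\infty<\varepsilon.
\]
For the same reasons, $(Pb)^{1/q}-\zeta\bar\gamma$ is continuous with compact support in $U$. So there is a sequence $\psi_k\in C_c^\infty(U)$ such that
\[
c_k:=\zeta\bar\gamma+\psi_k\quad\text{satisfies}\quad\|c_k^q-Pb\|_\infty\to0.
\]

The control $u_k:=Pc_k$ is bounded and vanishes for $x\notin\omega$. Let $(\alpha_k,\beta_k,\gamma_k)$ be the corresponding solution of \eqref{sys} starting from $0$. By uniqueness, $\gamma_k=c_k$. Next, $P(\beta_k-b)=c_k^q-Pb$, so $\beta_k\to b$ uniformly by \eqref{max}. Lastly, $P(\alpha_k-a)=\beta_k^p-Pa$, so \eqref{max} gives
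\[
\limsup_{k\to\infty}\|\alpha_k(\tau)-a(\tau)\|_\infty\leq\tau\|b^p-Pa\|_\infty<\varepsilon.
\]
Since $(a,b,c_k)(\tau)=\bar y(\tau)$, the control $u_k$ has the required property for $k$ large.
\qed

\section{Proof of Theorem~\ref{main}}\label{sec-main}

A solution which has reached $0$ stays there when the control is switched off. We may therefore decrease $T$ and take $(\bar y,\bar u)$ from Proposition~\ref{traj}. Let $t_j:=jT/5$ for $1\leq j\leq4$. By \eqref{t3}, there is an open ball $B$ centered at $x_0$, with $\overline B\subset\omega$, such that $\bar\beta$ and $\bar\gamma$ are $C^\infty$ and nowhere zero near $[t_1,t_4]\times\overline B$. Put
\[
Q_j:=(t_j,t_{j+1})\times B,\qquad j\in\{1,2,3\}.
\]
Elements of $C_c^\infty(Q_j)$ are extended by zero, and $C^k$ norms are taken in $(t,x)$. We use the null controllability of the heat equation in the following standard form, proved in Appendix~\ref{app}.

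\begin{lem}\label{smooth}
There is $C>0$ with the following property. For every $j\in\{1,2,3\}$ and every $w^0\in L^\infty(\Omega)$, there is $h\in C_c^\infty(Q_j)$ with $\|h\|_{C^4}\leq C\|w^0\|_\infty$ such that the Dirichlet solution of $Pw=h$, $w(t_j)=w^0$, satisfies $w(t_{j+1})=0$.
\end{lem}

We call $h$ a \emph{null control for $w^0$ on $Q_j$}.

We also need to extract roots near $\bar\beta$ and $\bar\gamma$. Let $(f,r)$ be $(\bar\beta,p)$ or $(\bar\gamma,q)$, and let $k\in\{2,4\}$. If $h\in C_c^\infty(Q_j)$ and $\|h\|_{C^k}$ is small enough, then
\begin{equation}\label{root}
f^r+h=(f+g)^r\quad\text{with}\quad g\in C_c^\infty(Q_j),\quad\|g\|_{C^k}\leq C\|h\|_{C^k}.
\end{equation}
Indeed, take $g:=f\,\Phi(h/f^r)$ on $Q_j$, where $\Phi(\sigma):=(1+\sigma)^{1/r}-1$ is smooth on $(-1,1)$ and vanishes at $0$.

\begin{prop}\label{local}
There are $\delta_0>0$ and $C>0$ such that every state $y(t_1)\in L^\infty(\Omega)^3$ with
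\[
\delta:=\|y(t_1)-\bar y(t_1)\|_\infty\leq\delta_0
\]
is steered to $y(T)=0$ by a control $u$ on $(t_1,T)$ with $\|u-\bar u\|_\infty\leq C\delta$.
\end{prop}

\noindent\textbf{Proof of Proposition~\ref{local}.}
We define $u$ on one time interval after another. On each of them we shall have $\|u-\bar u\|_\infty=O(\delta)$. By \eqref{lip}, the error $y-\bar y$ is then $O(\delta)$ in $L^\infty$ at the start of the next interval. Consequently, the null controls $h_1,h_2,h_3$ below are $O(\delta)$ in $C^4$, and \eqref{root} applies if $\delta_0$ is small enough.

\smallskip
\emph{Step 1: correction of $\gamma$ on $(t_1,t_2)$.} Let $h_1$ be a null control for $(\gamma-\bar\gamma)(t_1)$ on $Q_1$, and take $u:=\bar u+h_1$. Then $P(\gamma-\bar\gamma)=h_1$, so $\gamma(t_2)=\bar\gamma(t_2)$.

\smallskip
\emph{Step 2: correction of $\beta$ on $(t_2,t_3)$.} Let $h_2$ be a null control for $(\beta-\bar\beta)(t_2)$ on $Q_2$. By \eqref{root},
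\[
\bar\gamma^q+h_2=(\bar\gamma+g)^q,
\]
with $g\in C_c^\infty(Q_2)$ and $\|g\|_{C^2}=O(\delta)$. Take $u:=\bar u+Pg$. Since $\gamma(t_2)=\bar\gamma(t_2)$, uniqueness gives $\gamma=\bar\gamma+g$, and hence $P(\beta-\bar\beta)=h_2$. Therefore $\gamma(t_3)=\bar\gamma(t_3)$ and $\beta(t_3)=\bar\beta(t_3)$.

\smallskip
\emph{Step 3: correction of $\alpha$ on $(t_3,t_4)$.} Let $h_3$ be a null control for $(\alpha-\bar\alpha)(t_3)$ on $Q_3$. Using \eqref{root} with $k=4$ and then with $k=2$, write
\[
\bar\beta^p+h_3=(\bar\beta+g_1)^p,\qquad
\bar\gamma^q+Pg_1=(\bar\gamma+g_2)^q,
\]
with $g_1,g_2\in C_c^\infty(Q_3)$ and $\|g_1\|_{C^4}+\|g_2\|_{C^2}=O(\delta)$. Take $u:=\bar u+Pg_2$. By uniqueness, $\gamma=\bar\gamma+g_2$. Then $P(\beta-\bar\beta)=Pg_1$, so $\beta=\bar\beta+g_1$, and hence $P(\alpha-\bar\alpha)=h_3$. Therefore $y(t_4)=\bar y(t_4)$.

\smallskip
On $(t_4,T)$ we take $u:=\bar u$, which gives $y(T)=\bar y(T)=0$.
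\qed

\medskip
We can now prove Theorem~\ref{main}. Let $u^*$ be the control given by Proposition~\ref{approx} for $\tau=t_1$ and $\varepsilon=\delta_0/2$. By \eqref{lip}, there is $\rho\in(0,1]$ such that $u^*$ brings every initial state with $\|y^0\|_\infty\leq\rho$ within distance $\delta_0$ of $\bar y(t_1)$ at time $t_1$. Continuing with Proposition~\ref{local}, we steer every such state to $0$ at time $T$, with a control bounded by a constant $M$ independent of $y^0$.

For every $\lambda>0$, the set of trajectories of \eqref{sys} is invariant under
\[
(\alpha,\beta,\gamma,u)\mapsto(\lambda^{pq}\alpha,\lambda^q\beta,\lambda\gamma,\lambda u).
\]
Let $y^0\in L^\infty(\Omega)^3$ be arbitrary, and let $\mu$ be the sum in parentheses in \eqref{cost}. If $\mu=0$, take $u=0$. Otherwise let $\lambda:=\rho/\mu$. The state $(\lambda^{pq}\alpha^0,\lambda^q\beta^0,\lambda\gamma^0)$ has norm at most $\rho$, so it is steered to $0$ by a control $v$ with $\|v\|_\infty\leq M$. Then $u:=v/\lambda$ steers $y^0$ to $0$ and satisfies \eqref{cost} with $C=M/\rho$.
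\qed

\appendix
\section{Proof of Lemma~\ref{smooth}}\label{app}

We rely on two classical facts on the scalar heat equation. The first is its null controllability in $L^2$.

\begin{thm}[{\cite[Chapter~1]{FI}}]\label{heat}
Let $\Omega$ be a bounded connected open set of class $C^2$, let $\omega_0\subset\Omega$ be open and nonempty, and let $t'<t''$. There is $C>0$ such that, for every $z^0\in L^2(\Omega)$, there is $v\in L^2((t',t'')\times\Omega)$, vanishing for $x\notin\omega_0$, with $\|v\|_{L^2}\leq C\|z^0\|_{L^2}$, for which the Dirichlet solution of $Pz=v$, $z(t')=z^0$, satisfies $z(t'')=0$.
\end{thm}

The second is interior regularity. If $O\subset\R^{1+N}$ is open, $z\in L^2(O)$ and $Pz=0$ in $O$, then $z\in C^\infty(O)$ and, for every compact $K\subset O$ and every integer $k\geq0$,
\begin{equation}\label{interior}
\|z\|_{C^k(K)}\leq C(k,K,O)\|z\|_{L^2(O)}.
\end{equation}
See \cite[Section~2.3.3]{Evans} for classical solutions; the general case follows by mollification.

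Fix $t_j<t'<t''<t_{j+1}$ and an open ball $\omega_0$ with $\overline{\omega_0}\subset B$. Let $e$ be the Dirichlet solution of $Pe=0$, $e(t_j)=w^0$. Define $z$ to be equal to $e$ on $[t_j,t']$, to the solution given by Theorem~\ref{heat} with $z^0=e(t')$ on $[t',t'']$, and to $0$ on $[t'',t_{j+1}]$. Then $z$ is a Dirichlet solution on $[t_j,t_{j+1}]$ whose source $Pz$ vanishes for $x\notin\omega_0$. By the energy estimate, the norms of $e$ and $z$ in $L^2((t_j,t_{j+1})\times\Omega)$ are at most $C\|w^0\|_\infty$.

Let $\xi\in C_c^\infty(B)$ be equal to $1$ near $\overline{\omega_0}$. Let $\eta\in C^\infty(\R)$ be equal to $1$ for $t\leq t'$ and to $0$ for $t\geq t''$. The function
\[
w:=(1-\xi)z+\xi\eta e
\]
satisfies the Dirichlet condition, $w(t_j)=w^0$ and $w(t_{j+1})=0$. Since $(1-\xi)Pz=0$,
\[
h:=Pw=\xi\eta'e+2\nabla\xi\cdot\nabla(z-\eta e)+(\Delta\xi)(z-\eta e).
\]
Both $\eta'$ and $z-\eta e$ vanish for $t\notin[t',t'']$, so $h$ is supported in the compact subset $[t',t'']\times\supp\xi$ of $Q_j$. Moreover, $z$ enters $h$ only on $[t',t'']\times\supp\nabla\xi$, which is a compact subset of $(t_j,t_{j+1})\times(\Omega\setminus\overline{\omega_0})$. Apply \eqref{interior} to $z$ on this open set, and to $e$ on $(t_j,t_{j+1})\times\Omega$. We obtain $h\in C_c^\infty(Q_j)$ and $\|h\|_{C^4}\leq C\|w^0\|_\infty$.
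\qed

\end{document}
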